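\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\bR}{\mathbb R}\newcommand{\bL}{\mathbb L}\newcommand{\bE}{\mathbb E}
\newcommand{\bF}{\mathbb F}\newcommand{\bX}{\mathbb X}\newcommand{\bZ}{\mathbb Z}
\newcommand{\mP}{\mathfrak P}\newcommand{\pp}{\mathfrak p}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}\newcommand{\cR}{\mathcal R}\newcommand{\cT}{\mathcal T}
\newcommand{\bw}{\mathbf w}\newcommand{\bq}{\mathbf q}\newcommand{\rd}{\mathrm d}
\newcommand{\tK}{\widetilde K}
\newcommand{\step}[1]{\smallskip\noindent$\mathbf{#1^0.}$\ }

\title{Estimation from partially contaminated observations:\\ minimax risk and adaptation without Fourier assumptions on the noise}
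\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A density on $\bR^d$ is to be estimated under $\bL_p$-loss from a sample in which each point has been shifted, with probability $\alpha<1$, by noise with a known density $g$. Lepski and Willer showed that the rates are those of direct observation if $m=1-\alpha+\alpha\check g$ stays away from zero. We determine the minimax risk, up to a logarithmic factor, with no condition on $m$: the noise only needs a moment of some positive order. On every anisotropic Nikol'skii class the risk is the sum of the direct risk and of a modulus of continuity which depends on the noise but not on the class. One estimator attains it over the scale of classes. Contamination costs only a constant factor on all classes if and only if $|m|^{-s}$ is locally integrable for every $s<2$. For almost every symmetric noise for which $m$ vanishes, $d\ge2$, the additional term has order $n^{-\frac{d}{d+1}(1-1/p)}$. The proof rests on a procedure which learns an envelope of the density of the observations, although this density cannot be estimated uniformly in total variation.
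\end{abstract}

\section{Introduction}

Suppose that we observe $Z_i=X_i+\epsilon_iY_i\in\bR^d$, $i=1,\dots,n$. The $X_i$ have an unknown density $f$, the $Y_i$ have a known density $g$, the unobserved labels $\epsilon_i$ are Bernoulli variables with a known mean $\alpha\in[0,1]$, and all these variables are independent. With $G$ the law of $\epsilon_1Y_1$, the density of $Z_1$ is
$$
\pp=Af:=f\star G=(1-\alpha)f+\alpha[f\star g].
$$
This is the convolution structure density model of \cite{LW2} with $f$ and $g$ in the set $\mP$ of probability densities. Writing $\check U(t)=\int U(x)e^{-it\cdot x}\rd x$, the symbol of $A$ is
$$
m(t)=1-\alpha+\alpha\check g(t).
$$
We fix $p\in(1,\infty)$ and put $s_p=\min\{1/2,\,1-1/p\}$. Function spaces are real.

\subsection{Adaptive estimation}

For $\bF\subset\mP$ let
$$
\cR_n[\tilde f;\bF]=\sup_{f\in\bF}\big(\bE_f\|\tilde f-f\|_p^p\big)^{1/p},\qquad \phi_n(\bF)=\inf_{\tilde f}\cR_n[\tilde f;\bF].
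$$
The same quantities for direct observations, $\alpha=0$, are denoted by $\cR^0_n$ and $\phi_n^0$. We look for the order of $\phi_n(\bF)$, and for an estimator which does not use $\bF$ and attains this order up to a power of $\ln n$.

For $\alpha<1$, \cite{LW2} solve this problem over the anisotropic Nikol'skii classes of bounded functions under the condition
\begin{equation}\label{eq:LW}
\inf_t|m(t)|>0,
\end{equation}
and they find the rates of the direct model. The failure of \eqref{eq:LW} is not exceptional. If $g$ is symmetric and $\check g$ takes negative values, then $m$ changes sign for every $\alpha>(1-\min\check g)^{-1}$. The zero set of $m$ can be curved, flat, singular or fractal. We give one description of the minimax risk which covers all these cases, and we deduce the exact condition under which the unknown labels are harmless.

\subsection{Historical notes}

\paragraph{\textsf{Direct case,} $\alpha=0$.} The rates over anisotropic Nikol'skii classes on $\bR^d$ are due to \cite{GL14}. They are recalled in Section \ref{sec:classes}.

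\paragraph{\textsf{Intermediate case,} $\alpha\in(0,1)$.} The model goes back to \cite{Hesse} and, for $d>1$, to \cite{YC}. Lower bounds are in \cite{LW17}, and adaptive upper bounds in \cite{LW2,LW19}. All the upper bounds in these papers require \eqref{eq:LW}.

\paragraph{\textsf{Deconvolution case,} $\alpha=1$.} Zeros of $\check g$ have been studied mainly on the line. \cite{Dev} obtained consistency when they form a null set. \cite{HM} found $\bL_2$-rates for periodic zeros of finite order. \cite{BG} and \cite{GK} treat zeros on finitely many arithmetic progressions and describe the role of the tails of $f$; the second paper asks for a study of global losses. We know of no published determination of the $\bL_p$-risk for a general zero set.

\paragraph{\textsf{General characterizations of the risk.}} Local entropy describes the risk when the loss is the Hellinger distance \citep{Birge}, and a modulus of continuity describes it for a linear functional \citep{DL}. Neither result applies here. The target is a function, the loss is not comparable with the statistical distance, and our classes are not totally bounded in that distance.

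\subsection{Assumption on the function $g$}

The following condition is in force throughout.

\begin{assumption}\label{ass}
$\int|y|^ag(y)\rd y<\infty$ for some $a\in(0,1]$.
\end{assumption}

It is used only through the inequality
\begin{equation}\label{eq:moment}
\int\min\{1,|y|/R\}\,G(\rd y)\le CR^{-a},\qquad R>0 .
\end{equation}
Positive constants $c,C,\dots$ may depend on $d,p,\alpha,g$, on the kernels and on the class, but not on $n$ or $f$. All bounds are stated for $n$ large enough.

\section{Minimax risk and adaptation over the scale of anisotropic Nikol'skii classes}

\subsection{Anisotropic Nikol'skii classes}\label{sec:classes}

Let $\Delta^k_{y,j}$ be the difference operator of order $k$ and step $y$ in the $j$th variable.

\begin{definition}
Let $\vec\beta,\vec L\in(0,\infty)^d$, $\vec r\in(1,\infty]^d$, $Q\in(0,\infty)$, and fix integers $k_j>\beta_j$. The class $\bF$ consists of all $f\in\mP$ such that $\|f\|_\infty\le Q$ and
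$$
\|f\|_{r_j}\le L_j,\qquad \|\Delta^{k_j}_{y,j}f\|_{r_j}\le L_j|y|^{\beta_j},\qquad y\in\bR,\ j=1,\dots,d.
$$
\end{definition}

From now on a class is a set of this form. Note that $A\bF\subset\bF$. Put $1/\beta=\sum1/\beta_j$, $1/\omega=\sum1/(\beta_jr_j)$ and
$$
\rho=\min\Big\{\frac{1-1/p}{1-1/\omega+1/\beta},\ \frac{\beta}{2\beta+1},\ \rho_*\Big\},\qquad
\rho_*=\begin{cases}\omega/p,&\omega\le1,\\ \frac{1-1/\omega+1/(p\beta)}{2-2/\omega+1/\beta},&\omega>1.\end{cases}
$$
Then $\rho<s_p$. By Theorems 2 and 3 of \cite{GL14}, there is an estimator $\hat\pp^*$, depending on the class only through an upper bound on $\max_j\beta_j$, such that
\begin{equation}\label{eq:direct}
cn^{-\rho}\le\phi_n^0(\bF)\le\cR_n^0[\hat\pp^*;\bF]\le Cn^{-\rho}\ln^{d+1}n .
\end{equation}

\subsection{The kernel $K$ and two moduli}

Let $K$ be an even Schwartz function such that $\int K=1$ and $\check K$ has compact support. Let $\tK$ be another such function with $\tK\star K=K$.

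If $\alpha<1$, choose $T$ so that $\alpha|\check g(t)|\le(1-\alpha)/2$ for $|t|\ge T/2$, and require $\check K=1$ on $\{|t|\le T\}$. There is then a finite signed measure $\varkappa$ such that
\begin{equation}\label{eq:split}
f=K\star f+\varkappa\star Af,\qquad f\in\bL_1 .
\end{equation}
To see this, take a smooth even $\varphi$ with values in $[0,1]$, equal to $1$ for $|t|\le T/2$ and to $0$ for $|t|\ge T$. The function $\tilde m=1-\alpha+\alpha(1-\varphi)\check g$ is bounded away from zero and equals $m$ where $\check K\ne1$. By Wiener's lemma, $(1-\check K)/\tilde m$ is the Fourier transform of a finite measure, which is $\varkappa$.

The next two quantities are deterministic and do not involve the class. We use the convention $0/0=0$.

\begin{definition}\label{def:Omega}
$\Omega_n$ is the supremum of $\min_{i\ne j}\|K\star(u_i-u_j)\|_p$ over all integers $k\ge1$, all $w\in\mP$ and all $u_1,\dots,u_{2^k}\in\bL_1$ such that
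\begin{equation}\label{eq:Omega}
|u_i|\le w,\qquad \int\frac{(Au_i)^2}{w}\le\frac kn .
\end{equation}
\end{definition}

\begin{definition}
$\Gamma_n$ is the supremum of $\big\|\big(\sum_i(K\star u_i)^2\big)^{1/2}\big\|_p$ over all finite systems $(u_i)$ in $\bL_1$ such that
\begin{equation}\label{eq:Gamma}
\Big\|\Big(\sum_iu_i^2\Big)^{1/2}\Big\|_1\le1,\qquad \sup_{\sum c_i^2=1}\Big\|\sum_ic_iAu_i\Big\|_1\le n^{-1/2}.
\end{equation}
\end{definition}

For systems of one function, $\Gamma_n$ reduces to the usual modulus of continuity of the inverse problem.

\subsection{Estimation procedure}\label{sec:procedure}

Here and in Propositions \ref{prop:tests} and \ref{prop:envelope}, $n$ is a power of two, and we use three independent subsamples of size $n$. By Lemma \ref{lem:Omega} below this affects only constants. Put $\cK=\{1,2,4,\dots,n\}$. A cube is a set $I=x_I+[0,1)^d$ with $x_I\in\bZ^d$. Let $\varpi$ be the probability density proportional to $(1+|x|^2)^{-d}$.

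For a positive $W\in\mP$ and $k\in\cK$, let $\cC_k(W)$ be the set of pairs of functions $(b,h)$ such that
$$
\|b\|_\infty\le1,\qquad\|h\|_\infty\le1,\qquad\int|b|W\le k/n,\qquad\int h^2W\le k/n .
$$

\step{1}\emph{Localization.} Let $O$ be the union of the cubes which contain a point of the first subsample. Put $\varrho=n^{1/a}$ and
$\chi(x)=\min\{1,(2-\mathrm{dist}(x,O)/\varrho)_+\}$. Let $\bX$ be the union of the cubes at distance at most $3\varrho$ from $O$. Let $\cI$ be the partition of $\bR^d$ into the cubes of $\bX$ and the cell $\bR^d\setminus\bX$, for which we set $x_I=0$. For a probability vector $\bw$ on $\cI$ put
$$
W_\bw=\sum_{I\in\cI}\bw_I\,\varpi(\cdot-x_I).
$$
Proposition \ref{prop:tests}, applied to $\bX$ and $W_\bw$, provides finite sets $\cT_k(\bw)\subset\cC_k(W_\bw)$.

\step{2}\emph{Choice of the envelope.} Let $\cB_k(\bw)$ consist of the functions
$$
I\mapsto\frac12\int\big(|b(x)|+h^2(x)\big)\varpi(x-x_I)\rd x,\qquad(b,h)\in\cT_k(\bw).
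$$
Apply the rule of Proposition \ref{prop:envelope} to these sets and to the cells containing the points of the second subsample, with $\gamma$ from Proposition \ref{prop:tests} and $\ell=\gamma+2+p\ln n$. Call the result $\hat\bw$.

\step{3}\emph{Fit.} From the third subsample compute $\hat S(h)=n^{-1}\sum_i\chi(Z_i)[\tK\star h](Z_i)$ and
$$
\hat\Delta(u)=\max_{k\in\cK}\ \max_{(b,h)\in\cT_k(\hat\bw)}\frac nk\Big\{\Big|\int bu\Big|+\Big|\int hAu-\hat S(h)\Big|\Big\}.
$$
Fix a dense sequence in the ball $\{\|u\|_1\le\|\tK\|_1\}$. Let $\hat\theta$ be its first element at which $\hat\Delta$ is within $1$ of its infimum on the ball. Set
$$
\hat f_K=(K\star\hat\theta)1_\bX,\qquad\text{and, if $\alpha<1$,}\qquad \hat f=\hat f_K+\varkappa\star\hat\pp,
$$
where $\hat\pp$ is any estimator for the direct model, applied to the $Z_i$.

Only countably many pairs $(O,\hat\bw)$ can occur, so these maps are measurable. The second step is randomized. Averaging over the randomization does not increase the risk.

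\subsection{Main results}

\subsubsection{\textsf{General noise}}

Let $\phi_n^K(\bF)$ be the minimax $\bL_p$-risk on $\bF$ for the estimation of $K\star f$.

\begin{theorem}\label{th:K}
For every $\alpha\in[0,1]$, every $g$ satisfying Assumption \ref{ass} and every class $\bF$,
$$
c\,\Omega_n\le\phi_n^K(\bF)\le\sup_{f\in\mP}\big(\bE_f\|\hat f_K-K\star f\|_p^p\big)^{1/p}\le C\,\Omega_n\ln^4n .
$$
\end{theorem}

\begin{theorem}\label{th:main}
For every $\alpha<1$, every $g$ satisfying Assumption \ref{ass} and every class $\bF$,
$$
c\big[\phi_n^0(\bF)+\Omega_n\big]\le\phi_n(\bF)\le C\big[\phi_n^0(\bF)+\Omega_n\ln^4n\big].
$$
Moreover $\cR_n[\hat f;\bF]\le C\big(\cR_n^0[\hat\pp;\bF]+\Omega_n\ln^4n\big)$ for every choice of $\hat\pp$.
\end{theorem}

\begin{theorem}\label{th:Gamma}
In the setting of Theorem \ref{th:K}, $\phi_n^K(\bF)\ge c\,\Gamma_n/\sqrt{\ln n}$. If $p\le2$, then $\Omega_n\le68\,\Gamma_n$. Hence, for $p\le2$, Theorems \ref{th:K} and \ref{th:main} hold with $\Gamma_n$ in place of $\Omega_n$, up to a factor $\sqrt{\ln n}$ in the lower bounds.
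\end{theorem}

We comment on these statements.

\step{1}With $\hat\pp=\hat\pp^*$, the estimator $\hat f$ is minimax up to a power of $\ln n$ on all classes covered by \eqref{eq:direct} at once. The proof of Theorem \ref{th:main} does not use $Q<\infty$. It thus also reduces the estimation of unbounded densities to the direct model.

\step{2}The lower bound in Theorem \ref{th:K} is a standard testing argument. The content of the theorem is that this argument, applied to symmetric perturbations with a common envelope $w$, is always sharp. The natural envelope is a smoothed version of $\pp$. However, the mass of $\pp$ may be spread over far more than $n$ cubes, and this diffuse part can affect the estimation of $f$ elsewhere because $A^{-1}$ is not local. Proposition \ref{prop:envelope} resolves the difficulty. It finds an envelope which is valid for the test functions that this same envelope generates.

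\step{3}If $m_1=\check\mu\,m_2$ for a finite signed measure $\mu$, then $\Omega_n[m_2]\le C\,\Omega_n[m_1]$. Indeed $\int(\mu\star z)^2/(|\mu|\star w)\le\|\mu\|\int z^2/w$, so it suffices to replace $w$ by a multiple of $w+|\mu|\star w$ and to rescale the $u_i$. This compares two experiments even when neither can be simulated from the other. For example, let $\alpha<1$, and let $m_1,m_2$ be real and smooth with the same zero set, on which their gradients do not vanish. By \eqref{eq:split}, $m_1/m_2$ and $m_2/m_1$ are transforms of finite measures. So the rate depends on such a noise only through the hypersurface $\{m=0\}$.

\subsubsection{\textsf{Explicit rates}}

In this subsection $\alpha\in(0,1)$. The first result gives the exact replacement for \eqref{eq:LW}.

\begin{theorem}\label{th:free}
The ratio $\phi_n(\bF)/\phi_n^0(\bF)$ is bounded in $n$ for every $p$ and every class $\bF$ if and only if
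\begin{equation}\label{eq:free}
|m|^{-s}\ \text{is locally integrable for every } s\in(0,2).
\end{equation}
If \eqref{eq:free} fails, then for every $p\le2$ there is a class on which the ratio exceeds a positive power of $n$ along a subsequence.
\end{theorem}

To describe a typical symmetric noise, fix any even $g_0\in\mP$ with all moments finite. Let $\mathcal P$ be the cone of nonnegative polynomials on $\bR^d$ of degree at most $6$ with $P(-x)=P(x)$, equipped with Lebesgue measure. Let $g_P$ be the density proportional to $g_0(x)+P(x)e^{-|x|^2/2}$. Put
$$
\psi_n=n^{-\frac d{d+1}(1-1/p)} .
$$

\begin{theorem}\label{th:generic}
1) If $g$ is even, has a first moment, and $\min m<0$, then $\phi_n(\bF)\ge c\big[\phi_n^0(\bF)+\psi_n/\sqrt{\ln n}\big]$ for every class $\bF$.

2) Let $d\ge2$. For almost every $P\in\mathcal P$, the noise $g=g_P$ satisfies, for all $p$ and $\bF$,
$$
\phi_n(\bF)\le C\big[\phi_n^0(\bF)+\psi_n\ln^7n\big],
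$$
and either \eqref{eq:LW} holds or $\min m<0$.
\end{theorem}

Singular zeros give other rates. If $g$ has an exponential moment, $m$ is real analytic. The Newton distance $D$ of $m$ at a zero $t_0$, in given linear coordinates, is defined by
\begin{equation}\label{eq:Newton}
1/D=\min\Big\{\sum_ja_j:\ a_j\ge0,\ \ \sum_ja_j\nu_j\ge1\text{ whenever }\partial^\nu m(t_0)\ne0\Big\}.
\end{equation}

\begin{theorem}\label{th:Newton}
Let $g$ have an exponential moment. Suppose that $m$ has a zero with Newton distance $D\ge1/2$, and that $|m|^{-s}$ is locally integrable for all $s\in(0,1/D)$. If $D\ge1$ or $p\le2$, then for every class
$$
\phi_n(\bF)=n^{-\min\{\rho,\ (1-1/p)/(2D)\}+o(1)} .
$$
\end{theorem}

\step{1}Condition \eqref{eq:free} allows zeros. It holds, for instance, if $m:\bR^d\to\mathbb C$ is continuously differentiable and has rank two at each zero.

\step{2}Theorem \ref{th:generic} assumes neither convexity nor nonvanishing curvature of the zero set. For $p=r_j=2$ and $\beta_j=\beta_0$, a typical symmetric noise with $\min m<0$ costs only a constant if $\beta_0<d^2/2$. For larger $\beta_0$ the rate stays at $n^{-d/(2d+2)}$, up to logarithms.

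\step{3}For $d=1$, Theorem \ref{th:Newton} covers every analytic $m$ with zeros, $D$ being their largest multiplicity. For $p=2$ the term $n^{-1/(4D)}$ is the one found by \cite{HM} in deconvolution. If $d=2$ and $m$ is a real Morse function with a saddle point on its zero set, then $D=1$. The factor $2/3$ in $\psi_n$ then drops to $1/2$, although $1/m$ has the same integrability exponent in both cases.

\subsubsection{\textsf{Open problems}}

For $\alpha=1$, Theorems \ref{th:K} and \ref{th:Gamma} concern $K\star f$ only. We do not obtain the risk for $f$ itself, since \eqref{eq:split} is not available. We also use $f\ge0$, so the signed functions allowed by \cite{LW2} are not covered. The exact logarithmic factors are unknown, as is the equivalence of $\Omega_n$ and $\Gamma_n$ for $p>2$. Finally, our estimator is not computationally efficient.

\section{Proofs of Theorems \ref{th:K}--\ref{th:Newton}}

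\subsection{Auxiliary statements}

The propositions are proved in Section \ref{sec:props} and the lemmas in the Appendix. The first proposition controls the loss by finitely many linear forms adapted to a given envelope. The second chooses the envelope.

\begin{proposition}\label{prop:tests}
Let $\bX$ be a union of at most $n^{C_0}$ cubes and let $W\in\mP$ be positive. There are sets $\cT_k\subset\cC_k(W)$, $k\in\cK$, of cardinality at most $e^{\gamma k}$, such that for all $u\in\bL_1$
$$
\|(K\star u)1_\bX\|_p\le C\,\Omega_n\sqrt{\ln n}\,\Big\{\|u\|_1+\sum_{k\in\cK}\frac nk\max_{(b,h)\in\cT_k}\Big|\int bu+\int hAu\Big|\Big\}.
$$
The constants $\gamma$ and $C$ do not depend on $\bX$ or $W$.
\end{proposition}

\begin{proposition}\label{prop:envelope}
Let $\cI$ be a set with $N$ elements, $n\ge2$, $\gamma\ge0$ and $\ell\ge\gamma+2$. Suppose that to each probability vector $\bw$ on $\cI$ and each $k\in\cK$ is attached a set $\cB_k(\bw)$ of at most $e^{\gamma k}$ functions $v:\cI\to[0,1]$ with $\langle v,\bw\rangle\le k/n$. There is a randomized rule $\hat\bw$ with finitely many values, based on $n$ independent draws from an arbitrary unknown probability vector $\bq$, such that with probability at least $1-4e^{-\ell}$
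$$
\langle v,\bq\rangle\le48\,\ell\,(4+\ln N)\,k/n\qquad\text{for all }k\in\cK,\ v\in\cB_k(\hat\bw).
$$
\end{proposition}

The next three statements serve to compute the moduli. We write $q'=q/(q-1)$.

\begin{proposition}\label{prop:upper}
Let $2\le q<\infty$. For every $M\in\bL_q$,
\begin{equation}\label{eq:upperM}
\Omega_n\le C\big(\|K-AM\|_q+n^{-1/2}\|M\|_q\big)^{\min\{1,\,q'/p'\}} .
\end{equation}
If $|m|^{-s}$ is locally integrable and $0<s\le q'$, then
\begin{equation}\label{eq:uppers}
\Omega_n\le Cn^{-\frac s2\left(1-\frac1{\min\{p,q\}}\right)} .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $\alpha<1$ and let $V(\delta)$ be the Lebesgue measure of $\{|m|\le\delta\}$. If $\delta$ is small and $n\le\delta^{-2-d/a}V(\delta)$, then $\Gamma_n\ge c\,\delta^{(d/a)(1-1/p)}$.
\end{proposition}

\begin{proposition}\label{prop:generic}
Let $d\ge2$, $\alpha\in(0,1)$ and $q=2d/(d-1)$. For almost every $P\in\mathcal P$ the noise $g_P$ has the following properties. Zero is a regular value of $m$, and, for a suitable $K$, there are functions $M_n$ with $\|K-AM_n\|_q\le Cn^{-1/2}$ and $\|M_n\|_q\le C\ln^3n$.
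\end{proposition}

\begin{lemma}\label{lem:test}
1) Let $P_0,P_1,\dots,P_{2^k}$, $k\ge1$, be probability measures with $\int(\rd P_i/\rd P_0)^2\rd P_0\le e^{k/16}$. For any disjoint events $E_1,\dots,E_{2^k}$ one has $\min_iP_i(E_i)\le3/4$.

2) Let $z_1,\dots,z_{2^k}$ be points of a Euclidean space with $|z_i|^2\le k$, and let $\xi$ be a standard Gaussian vector. For any seminorm, $\min_{i\ne j}\|z_i-z_j\|\le32\,\bE\|\xi\|$.
\end{lemma}

The second assertion is a form of the dual Sudakov inequality.

\begin{lemma}\label{lem:Omega}
$\Omega_n\ge cn^{-s_p}$, and $\Omega_{n'}\le\sqrt{n/n'}\,\Omega_n$ for $n'\le n$.
\end{lemma}

\begin{lemma}\label{lem:embed}
For each class $\bF$ there is $c_0>0$ with the following property. For all $w\in\mP$ and $\varepsilon>0$ there are $f_0\in\mP$ and a linear contraction $L$ of $\bL_1$ such that

(i) if $|u|\le w$, then $f_0+Lu\in\bF$ and $f_0+Lu\ge f_0/2$;

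(ii) $\int(ALu)^2/Af_0\le\frac1{16}\int(Au)^2/w$ for all $u\in\bL_1$;

(iii) $\|K\star Lu-c_0K\star u\|_p\le\varepsilon\|u\|_1$ for all $u\in\bL_1$.
\end{lemma}

\subsection{Proof of Theorem \ref{th:K}}

\step{1}\emph{Lower bound.} Take $k,w,u_i$ satisfying \eqref{eq:Omega} with $\delta=\min_{i\ne j}\|K\star(u_i-u_j)\|_p>0$. Apply Lemma \ref{lem:embed} with $\varepsilon=c_0\delta/4$. The densities $f_i=f_0+Lu_i$ belong to $\bF$, and $\|K\star(f_i-f_j)\|_p\ge c_0\delta/2$. By (ii), the laws $P_i$ of the sample satisfy $\int(\rd P_i/\rd P_0)^2\rd P_0\le(1+k/(16n))^n\le e^{k/16}$. For any estimator the events $\{\|\tilde f-K\star f_i\|_p<c_0\delta/4\}$ are disjoint. Lemma \ref{lem:test} gives $\phi_n^K(\bF)\ge c_0\delta/16$.

\step{2}\emph{Localization error.} Let $f\in\mP$, and write $f(I)=\int_If$. Choose $\varrho_0$ with $G(|y|\le\varrho_0)\ge1/2$, and let $I^+$ be the closed $\varrho_0$-neighbourhood of a cube $I$. Then
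\begin{equation}\label{eq:dom}
f(I)\le2\,\pp(I^+).
\end{equation}
Let $f_2$ be the restriction of $f$ to the cubes $I$ for which $I^+$ contains no point of the first subsample, and put $f_1=f-f_2$. For large $n$ we have $\chi f_1=f_1$, and the support of $f_1$ is at distance at least $\varrho\ge n$ from the complement of $\bX$. The decay of $K$ and Young's inequality on $\bZ^d$ give
$$
\|K\star f-[K\star(\chi f)]1_\bX\|_p\le C/n+2\big\||K|\star f_2\big\|_p\le C/n+C\Big(\sum_If_2(I)^p\Big)^{1/p}.
$$
By \eqref{eq:dom}, $\bE_f\sum_If_2(I)^p\le\sum_If(I)^pe^{-nf(I)/2}\le Cn^{1-p}$. By Lemma \ref{lem:Omega}, localization contributes at most $C\Omega_n$ to the risk.

Put $\theta=\tK\star(\chi f)$, so that $K\star\theta=K\star(\chi f)$ and $\|\theta\|_1\le\|\tK\|_1$. It remains to bound $\|[K\star(\hat\theta-\theta)]1_\bX\|_p$. We argue conditionally on the first subsample.

\step{3}\emph{The true parameter fits.} Put $\bq_I=\pp(I)$, $I\in\cI$. We have $|\tK|\le C\varpi$, and $\varpi$ changes by a bounded factor under bounded shifts. Together with \eqref{eq:dom} this yields
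\begin{equation}\label{eq:envelope}
|\theta|+|\tK|\star(\chi\pp)\le CW_\bq .
\end{equation}
The sets $\cB_k(\bw)$ satisfy the hypotheses of Proposition \ref{prop:envelope}, and $N\le Cn\varrho^d$. Hence, outside an event of probability $4n^{-p}$,
\begin{equation}\label{eq:valid}
\int(|b|+h^2)W_\bq\le C\frac kn\ln^2n\qquad\text{for all }k\in\cK,\ (b,h)\in\cT_k(\hat\bw).
\end{equation}
Fix $\hat\bw$ satisfying \eqref{eq:valid}, and let $(b,h)\in\cT_k(\hat\bw)$. By \eqref{eq:envelope}, $|\int b\theta|\le C(k/n)\ln^2n$.

The function $\chi$ is $(1/\varrho)$-Lipschitz with values in $[0,1]$, so \eqref{eq:moment} gives $\|A(\chi f)-\chi\pp\|_1\le C/n$. Therefore $|\bE_f\hat S(h)-\int hA\theta|\le C/n$. The summands of $\hat S(h)$ are bounded by $\|\tK\|_1$. By the Cauchy--Schwarz inequality, their second moment is at most
$$
\|\tK\|_1\int h^2\,\big[|\tK|\star(\chi\pp)\big]\le C\frac kn\ln^2n .
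$$
Bernstein's inequality shows that $|\hat S(h)-\bE_f\hat S(h)|\le C(k/n)\ln^2n$ except with probability $2e^{-2\ell k}$. A union bound over $k$ and $\cT_k(\hat\bw)$ now gives $\hat\Delta(\theta)\le C\ln^2n$ outside an event of total probability $Cn^{-p}$.

\step{4}\emph{Conclusion.} Outside that event also $\hat\Delta(\hat\theta)\le C\ln^2n$. Each of the $O(\ln n)$ terms in the sum of Proposition \ref{prop:tests}, for $u=\hat\theta-\theta$, is at most $\hat\Delta(\hat\theta)+\hat\Delta(\theta)$. Thus $\|(K\star u)1_\bX\|_p\le C\Omega_n\ln^{7/2}n$. On the exceptional event this norm is at most $2\|K\|_p\|\tK\|_1$, which adds $C/n\le C\Omega_n$ to the risk. \qed

\subsection{Proof of Theorem \ref{th:main}}

By \eqref{eq:split}, $\|\hat f-f\|_p\le\|\hat f_K-K\star f\|_p+\|\varkappa\|\,\|\hat\pp-\pp\|_p$. The $Z_i$ form a direct sample from $\pp\in\bF$, so both upper bounds follow from Theorem \ref{th:K}. Next, $\|K\|_1\phi_n(\bF)\ge\phi_n^K(\bF)\ge c\Omega_n$. Finally $\phi_n(\bF)\ge\phi_n^0(\bF)$, because a direct sample can be contaminated artificially, and randomization does not help for a convex loss. \qed

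\subsection{Proof of Theorem \ref{th:Gamma}}

\step{1}\emph{The inequality $\Omega_n\le68\Gamma_n$.} We use the duality between linear estimators and Gaussian priors, as in \cite{DLM} and \cite{JN}. Let $p\le2$, let $k,w,u_i$ satisfy \eqref{eq:Omega}, and let $E$ be the span of the $u_i$. Choose a linear map $B:E\to\bR^{2^k}$ with $|Bu|^2=n\int(Au)^2/w$, and let $(e_j)$ be the canonical basis. For a linear map $S:\bR^{2^k}\to E$ and a probability vector $\pi$ put
$$
F(S,\pi)=\int\Big(\sum_i\pi_i\big[K\star(u_i-SBu_i)\big]^2+\sum_j[K\star Se_j]^2\Big)^{p/2}.
$$
This continuous function is convex in $S$ and, since $p\le2$, concave in $\pi$.

Fix $\pi$. Let $\xi,\xi'$ be independent standard Gaussian vectors and $U=\sum_i\sqrt{\pi_i}\,\xi_i'u_i$. Define $S$ by $S(BU+\xi)=\bE[U\,|\,BU+\xi]$. The residual $U-S(BU+\xi)$ is a combination, with independent standard Gaussian coefficients, of the functions $\sqrt{\pi_i}(u_i-SBu_i)$ and $-Se_j$. Denote these functions by $v_l$.

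The variance of the residual at a point is at most that of $U$, so $\sum v_l^2\le w^2$. Its image under $B$ is the error of the best predictor of $BU$. Comparison with the predictor $BU+\xi$ shows that the covariance of this error is at most the identity. Hence
$$
\sqrt n\,\Big\|\sum c_lAv_l\Big\|_1\le\Big|\sum c_lBv_l\Big|\le|c| .
$$
So $(v_l)$ satisfies \eqref{eq:Gamma}, and $F(S,\pi)\le\Gamma_n^p$.

By the minimax theorem there is one $S$ with $F(S,\pi)\le(2\Gamma_n)^p$ for all $\pi$. Then $\|K\star(u_i-SBu_i)\|_p\le2\Gamma_n$ for all $i$, and $\bE\|K\star S\xi\|_p\le2\Gamma_n$. Lemma \ref{lem:test}, applied to $z_i=Bu_i$, gives $i\ne j$ with $\|K\star SB(u_i-u_j)\|_p\le64\Gamma_n$. The inequality follows.

\step{2}\emph{A Gaussian prior.} Now let $p$ be arbitrary, let $(u_i)$ satisfy \eqref{eq:Gamma}, and put $u_c=\sum c_iu_i$ and $\sigma=(\sum u_i^2)^{1/2}$. The little Grothendieck theorem \citep[Section 5]{Pis12}, in its dual form, says that for an operator $J$ from a Hilbert space to $\bL_1$ there is $w_1\in\mP$ with $\int(Jc)^2/w_1\le2\|J\|^2|c|^2$. Apply it to $Jc=Au_c$, and let $w$ be the density proportional to $\sigma+w_1$. Then $w\ge\sigma/2$ and $\int(Au_c)^2/w\le4|c|^2/n$.

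Put $\lambda=C_1\sqrt{\ln n}$. Let $U_c$ be the truncation of $u_c/(2\lambda)$ at the levels $\pm w$, and $D_c=u_c/(2\lambda)-U_c$. The function $D_c$ vanishes where $|u_c|\le\lambda\sigma$. For a standard Gaussian $\xi$ and $r=\max\{p,2\}$, Minkowski's inequality therefore gives
\begin{equation}\label{eq:trunc}
\big(\bE\|D_\xi\|_1^r\big)^{1/r}\le n^{-2}
\end{equation}
if $C_1$ is large. By the Cauchy--Schwarz inequality also $\bE\|D_{\xi+e}\|_1\le2n^{-2}$ for every unit vector $e$. Take $f_0,L$ from Lemma \ref{lem:embed} with $\varepsilon=n^{-2}$. Let $P_c$ be the law of the sample under $f_c=f_0+LU_c\in\bF$.

Put $z=A(f_{c+e}-f_c)$. Since $Af_c+Af_{c+e}\ge\max\{Af_0,|z|\}$, we have
$$
\int\big(\sqrt{Af_{c+e}}-\sqrt{Af_c}\big)^2\le2\int\frac{z^2}{Af_0+|z|}\le\frac1{2\lambda^2}\int\frac{(ALu_e)^2}{Af_0}+2\|D_c\|_1+2\|D_{c+e}\|_1 .
$$
The second inequality holds because $y\mapsto y^2/(y_0+|y|)$ is $1$-Lipschitz for $y_0>0$. At $c=\xi$ the right side has expectation $o(1/n)$. So the mean total variation distance between $P_\xi$ and $P_{\xi+e}$ tends to zero, uniformly in $e$ and in the system $(u_i)$.

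\step{3}\emph{The Bayes risk.} Draw the sample $Z$ from $P_\xi$. The laws of $\xi$ and $\xi+e$ are at total variation distance less than $0.39$. Hence those of $(\xi,Z)$ and $(\xi+e,Z)$ are at distance at most $1/2$ for large $n$.

Fix $x$, put $s(x)=(\sum_i[K\star u_i]^2(x))^{1/2}$, and choose $e$ with $[K\star u_e](x)=s(x)$. For any estimator $\tilde\tau$, the events $\{|\tilde\tau(x)-[K\star u_c](x)|<s(x)/2\}$ for $c=\xi$ and $c=\xi+e$ are disjoint. Their probabilities differ by at most $1/2$, so the first has probability at most $3/4$. Integration in $x$ gives
$$
\bE\|\tilde\tau-K\star u_\xi\|_p^p\ge\tfrac14\|s/2\|_p^p .
$$
By (iii), $K\star f_\xi$ differs from $K\star f_0+\frac{c_0}{2\lambda}K\star u_\xi$ by at most $n^{-2}+C\|D_\xi\|_1$ in $\bL_p$. With \eqref{eq:trunc} we get $\phi_n^K(\bF)\ge c\Gamma_n/\lambda-Cn^{-2}$. The last term is negligible, because the single function $n^{-1/2}\varpi$ shows that $\Gamma_n\ge cn^{-1/2}$. \qed

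\subsection{Proofs of Theorems \ref{th:free}, \ref{th:generic} and \ref{th:Newton}}

Theorems \ref{th:main} and \ref{th:Gamma} give
\begin{equation}\label{eq:both}
c\big[\phi_n^0(\bF)+\Gamma_n/\sqrt{\ln n}\big]\le\phi_n(\bF)\le C\big[\phi_n^0(\bF)+\Omega_n\ln^4n\big].
\end{equation}

\step{1}\emph{Theorem \ref{th:free}.} Under \eqref{eq:free}, the bound \eqref{eq:uppers} with $q=2$ gives $\Omega_n\le n^{-s_p+o(1)}$. Since $\rho<s_p$, \eqref{eq:direct} and \eqref{eq:both} show that the ratio is bounded.

If \eqref{eq:free} fails, there is $s<2$ such that $V(\delta)\ge\delta^s$ along a sequence $\delta\to0$. Proposition \ref{prop:lower} with $n=\lfloor\delta^{s-2-d/a}\rfloor$ gives
$$
\Gamma_n\ge cn^{-\zeta(1-1/p)},\qquad \zeta=\frac d{d+a(2-s)}<1 .
$$
For $p\le2$ and $r_j=\infty$ we have $\rho\to1-1/p$ as $\min_j\beta_j\to\infty$. Choose a class with $\rho>\zeta(1-1/p)$ and use \eqref{eq:direct} and \eqref{eq:both}.

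\step{2}\emph{Theorem \ref{th:generic}.} In the first assertion $m$ is real, Lipschitz, negative on a ball and positive at infinity. Every line through that ball parallel to the first axis contains a zero of $m$, and hence an interval of length $c\delta$ on which $|m|\le\delta$. So $V(\delta)\ge c\delta$. Proposition \ref{prop:lower} with $a=1$ and $\delta=(c/n)^{1/(d+1)}$ gives $\Gamma_n\ge c\psi_n$.

For the second assertion, Proposition \ref{prop:generic} and \eqref{eq:upperM}, with $q'=2d/(d+1)$, give $\Omega_n\le C(n^{-1/2}+\psi_n)\ln^3n$. The term $n^{-1/2}\ln^7n$ in \eqref{eq:both} is absorbed by $\phi_n^0(\bF)$. Since zero is a regular value, $m$ either has no zeros or changes sign.

\step{3}\emph{Theorem \ref{th:Newton}.} Take $q=\max\{p,2\}$. Then $q'\ge1/D$, and \eqref{eq:uppers} gives $\Omega_n\le n^{-(1-1/p)/(2D)+o(1)}$.

For the lower bound, work in the coordinates of \eqref{eq:Newton} and in the dual coordinates for $x$. Let $(a_j)$ attain the minimum, and put $\delta=n^{-1/2}$ and $H=\mathrm{diag}(\delta^{a_j})$. Fix a Schwartz function $\eta\ne0$ with $\check\eta$ supported in a small ball about the origin, and set
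$$
v(x)=e^{it_0\cdot x}\det(H)\,\eta(Hx),\qquad u=\mathrm{Re}\,v .
$$
By the Taylor expansion of $m$, each derivative of $t\mapsto m(t_0+Ht)$ is $O(\delta)$ on the support of $\check\eta$. Hence $\|Au\|_1\le C\delta$, while $\|u\|_1\le C$. Since $0<|t_0|\le T/2$, we have $K\star u=u$, and $v$ is the convolution of $u$ with a fixed complex Schwartz function. So $\Gamma_n\ge c\|v\|_p\ge c\delta^{(1-1/p)/D}$. Now apply \eqref{eq:direct} and \eqref{eq:both}. \qed

\section{Proofs of Propositions \ref{prop:tests}--\ref{prop:generic}}\label{sec:props}

\subsection{Proof of Proposition \ref{prop:tests}}

We use two known results.

\emph{Duality of entropy} \citep{AMST}, for the $K$-convex space $\bL_p$. Let $J$ be a compact operator from a Banach space to $\bL_p$. If the image of the unit ball is covered by $N$ balls of radius $\eta$, then the image of the unit ball under $J^*$ is covered by $N^C$ balls of radius $C\eta$. Here $C$ depends only on $p$.

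\emph{Maurey's lemma} \citep{Pis81}. Every point of the closed convex hull of a subset of the unit ball of $\bL_p$ is within $Cj^{-s_p}$ of an average of $j$ points of that subset.

\step{1}Let $B_k^*$ be the set of linear forms $u\mapsto\frac nk(\int bu+\int hAu)$ with $(b,h)\in\cC_k(W)$. It is convex, symmetric and weak-$*$ compact, and $B_k^*\subset2B_{2k}^*$. The norm $|u|_k=\sup_{y\in B_k^*}y(u)$ satisfies $\|u\|_1\le|u|_k\le2(n/k)\|u\|_1$, and $B_k^*$ is its dual unit ball. The operator $Ju=(K\star u)1_\bX$ is compact by the Arzel\`a--Ascoli theorem. Put $\eta=\Omega_n\sqrt{\ln n}$. We claim that
\begin{equation}\label{eq:cover}
\{Ju:|u|_k\le1\}\ \text{is covered by $e^{Ck}$ balls of radius $C\eta$.}
\end{equation}

\step{2}Let $|u|_k\le1$ and $E=\{|u|>2W\}$. If $\int_EW>k/n$, a multiple $b$ of $\mathrm{sign}(u)1_E$ would satisfy $|b|\le1$, $\int|b|W=k/n$ and $\int bu\ge2k/n$, which is impossible. So $b=\mathrm{sign}(u)1_E$ is admissible. Consequently $u=u_1+u_2$, where $u_2=u1_E$, with
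$$
|u_1|\le2W,\qquad\|u_2\|_1\le k/n .
$$
Next put $z=Au$ and $Y=\int z^2/(W+|z|)$. If $Y>k/n$, the function $h=\sqrt{k/(nY)}\,z/(W+|z|)$ would be admissible and would give $\int hz>k/n$. So $Y\le k/n$. The integrand of $Y$ is $1$-Lipschitz in $z$, and $|Au_1|\le2AW$. Therefore
$$
\int\frac{(Au_1)^2}{W+2AW}\le\int\frac{(Au_1)^2}{W+|Au_1|}\le\frac{2k}n .
$$
Thus $u_1/6$ satisfies \eqref{eq:Omega} with $w=(W+2AW)/3$. By Definition \ref{def:Omega}, the functions $Ju_1$ are covered by $2^k$ balls of radius $6\Omega_n$.

The function $(n/k)Ju_2$ lies in the closed convex hull of $\{\pm K(\cdot-x)1_\bX:x\in\bR^d\}$. This set has a $(C/n)$-net of cardinality $n^C$: use a grid of mesh $1/n$ within distance $n$ of $\bX$, and the zero function. If $k\ge\ln n$, Maurey's lemma with $j=\lfloor k/\ln n\rfloor$ covers the functions $Ju_2$ by $e^{Ck}$ balls of radius
$$
C\frac kn\Big(\frac{\ln n}k\Big)^{s_p}\le C\Big(\frac{\ln n}n\Big)^{s_p}\le C\eta,
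$$
where the last step uses Lemma \ref{lem:Omega}. If $k<\ln n$, then $\|Ju_2\|_p\le Ck/n\le C\eta$. This proves \eqref{eq:cover}.

\step{3}Let $S$ be the image of the unit ball of $\bL_{p'}$ under $J^*$. By duality of entropy there are sets $S_k\subset S$ of cardinality at most $e^{Ck}$ such that each $y\in S$ has an approximation $y_k\in S_k$ with $y-y_k\in C\eta B_k^*$. Write
$$
y=y_1+\sum_{k\in\cK,\,k\ge2}(y_k-y_{k/2})+(y-y_n).
$$
The set in \eqref{eq:cover} is convex and symmetric. For $k=1$ it is covered by boundedly many balls of radius $C\eta$, so its own radius is $O(\eta)$. Hence $y_1\in C'\eta B_1^*$ for some $C'$, which we take at least $3C$. For $k\ge2$ the increment $y_k-y_{k/2}$ lies in $C'\eta B_k^*$ and takes at most $e^{2Ck}$ values.

For each value of $y_1$ and of each increment choose a pair $(b,h)\in\cC_k(W)$ which represents it after division by $C'\eta$. Let $\cT_k$ be the set of these pairs. Finally $|(y-y_n)(u)|\le2C\eta\|u\|_1$. Taking the supremum over $y\in S$ completes the proof. \qed

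\subsection{Proof of Proposition \ref{prop:envelope}}

The construction combines three ideas from differential privacy: multiplicative updates \citep{HR}, the exponential mechanism \citep{MT}, and the use of stability to pass from the sample to the population \citep{Dwork}.

\step{1}\emph{A tree of candidates.} We define a finite rooted tree which does not depend on the data. Each node $x$ carries a probability vector $\bw^x$ and a cost $s(x)$. The root carries the uniform vector and has cost $0$. A node with $s(x)\ge n$ is called terminal and has no children. Any other node $x$ has one child $y$ for each $k\in\cK$ and $v\in\cB_k(\bw^x)$, with
$$
\bw^y=\frac{e^v\bw^x}{\langle e^v,\bw^x\rangle},\qquad s(y)=s(x)+k .
$$
Since $e^v\le1+2v$, we have $\ln\langle e^v,\bw^x\rangle\le2k/n$. All costs are at most $2n$. So the function $\lambda_x=\ln(N\bw^x)$ takes values in $[-4,\ln N]$. Put $H=4+\ln N$.

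Given the sample $\zeta_1,\dots,\zeta_n$, draw a node $\hat x$ with probability proportional to
$$
\Pi(x)=\exp\Big\{-2\ell s(x)+H^{-1}\sum_{i=1}^n\lambda_x(\zeta_i)\Big\},
$$
and set $\hat\bw=\bw^{\hat x}$.

\step{2}\emph{The selected node fits the sample.} We have $\sum_{k\in\cK}e^{(\gamma-\ell)k}\le1/2$, and hence $\sum_xe^{-\ell s(x)}\le2$. The terminal nodes thus have total weight at most $2e^{-\ell n+n}\le2e^{-\ell}$, while the root has weight $1$.

Call a nonterminal node $x$ violated if $\sum_iv(\zeta_i)\ge(3\ell H+2)k$ for some $k$ and $v\in\cB_k(\bw^x)$. The corresponding child $y$ then satisfies
$$
\Pi(y)\ge\Pi(x)\exp\Big\{-2\ell k+H^{-1}\Big(\sum_iv(\zeta_i)-2k\Big)\Big\}\ge e^\ell\,\Pi(x).
$$
Different nodes have different children, so the violated nodes carry at most a fraction $e^{-\ell}$ of the total weight. For every sample, $\hat x$ is therefore neither terminal nor violated with probability at least $1-3e^{-\ell}$.

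\step{3}\emph{From the sample to $\bq$.} Changing one $\zeta_i$ changes every $\Pi(x)$ by a factor at most $e$, and every selection probability by a factor at most $e^2$. By Bayes' formula, the conditional law of $\zeta_i$ given $\hat x$ and the other observations is at least $e^{-2}\bq$. The same then holds given $\hat x,\zeta_1,\dots,\zeta_{i-1}$. We have $e^{-v}\le1-(1-e^{-1})v$ and $e^{-2}(1-e^{-1})>1/12$. Successive conditioning gives, for $v\in\cB_k(\hat\bw)$,
$$
\bE\Big[\exp\Big\{-\sum_iv(\zeta_i)\Big\}\,\Big|\,\hat x\Big]\le\exp\{-n\langle v,\bq\rangle/12\}.
$$
Apply Markov's inequality and a union bound. With probability at least $1-\sum_ke^{(\gamma-2\ell)k}\ge1-e^{-\ell}$, all $k$ and all $v\in\cB_k(\hat\bw)$ satisfy $n\langle v,\bq\rangle\le12\big(\sum_iv(\zeta_i)+2\ell k\big)$. On the event of step $2^0$ the right side is at most $12(3\ell H+2+2\ell)k\le48\ell Hk$. \qed

\subsection{Proof of Proposition \ref{prop:upper}}

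Let $k,w,u_i$ satisfy \eqref{eq:Omega}. Let $(e_l)$ be an orthonormal basis of the span in $\bL_2$ of the functions $z_i=\sqrt n\,Au_i/\sqrt w$. On this span consider the seminorm $\|z\|=\|M\star(\sqrt w\,z)\|_q$. Bessel's inequality gives $\sum_l[M\star(\sqrt w\,e_l)]^2\le M^2\star w$. So, for a standard Gaussian vector,
$$
\bE\|\xi\|\le C\|M^2\star w\|_{q/2}^{1/2}\le C\|M\|_q .
$$
By Lemma \ref{lem:test} there are $i\ne j$ with $\|M\star A(u_i-u_j)\|_q\le Cn^{-1/2}\|M\|_q$. The function $v=K\star(u_i-u_j)$ then satisfies
$$
\|v\|_q\le2\|K-AM\|_q+Cn^{-1/2}\|M\|_q,\qquad\|v\|_1\le2\|K\|_1 .
$$
For $p\le q$, \eqref{eq:upperM} follows from H\"older's inequality. For $p>q$ it follows from $v=\tK\star v$ and Young's inequality.

For \eqref{eq:uppers} take $\check M=\check K1_{\{|m|>\delta\}}/m$ with $\delta=n^{-1/2}$. The Hausdorff--Young inequality gives $\|K-AM\|_q\le C\delta^{s/q'}$ and $\|M\|_q\le C\delta^{s/q'-1}$. \qed

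\subsection{Proof of Proposition \ref{prop:lower}}

Put $R=\delta^{-1/a}$. By \eqref{eq:moment}, $m$ is H\"older continuous of order $a$. Hence, for a suitable $C_1$, the set
$$
\Lambda=\{t\in(2\pi/R)\bZ^d:\ |m(t)|\le C_1\delta\}
$$
has cardinality $N\ge cR^dV(\delta)\ge cn\delta^2$. It is symmetric, it avoids the origin, and $\check K=1$ on it. Let $e_1,\dots,e_N$ be the functions $\sqrt2\cos(t\cdot x)$ and $\sqrt2\sin(t\cdot x)$, one pair for each $\{t,-t\}\subset\Lambda$. Then $\sum e_i^2=N$.

Let $\eta$ be a Lipschitz probability density supported in $[0,1]^d$. Put $\eta_R=R^{-d}\eta(\cdot/R)$ and $u_i=N^{-1/2}\eta_Re_i$. The square function of this system is $\eta_R$, which has integral $1$.

Let $e=\sum c_ie_i$ with $|c|=1$. On every translate of $[0,R]^d$, the mean square of $e$ is $1$ and that of $Ae$ is at most $(C_1\delta)^2$. Using \eqref{eq:moment} we obtain
$$
\|A(\eta_Re)\|_1\le\|\eta_RAe\|_1+\int\big\|[\eta_R-\eta_R(\cdot+y)]e\big\|_1G(\rd y)\le C\delta+CR^{-a}\le C\delta .
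$$
So a constant multiple of $(u_i)$ satisfies \eqref{eq:Gamma}. Since $K\star e_i=e_i$, Minkowski's inequality gives
$$
\Big(\sum_i[K\star u_i-u_i]^2(x)\Big)^{1/2}\le\int|K(y)|\,|\eta_R(x-y)-\eta_R(x)|\,\rd y\le CR^{-d-1}.
$$
The square function of $(K\star u_i)$ thus exceeds $cR^{-d}$ on a set of measure $cR^d$, and $\Gamma_n\ge cR^{-d(1-1/p)}$. \qed

\subsection{Proof of Proposition \ref{prop:generic}}

We estimate the Fourier transform of the level surfaces of $m$ in $\bL_4$, on average over $P$. For a deterministic $\bL_4$ estimate on surfaces in $\bR^3$ with vanishing curvature, see \cite{ES}.

\step{1}\emph{The family of symbols.} The Fourier transform of $Pe^{-|x|^2/2}$ is $\tilde Pe^{-|t|^2/2}$, where $P\mapsto\tilde P$ is a linear bijection of the even polynomials of degree at most $6$. The symbol of the model with noise $g_P$ is $\Phi(t,P)/(1+\tilde P(0))$, where
$$
\Phi(t,P)=(1-\alpha)(1+\tilde P(0))+\alpha\check g_0(t)+\alpha\tilde P(t)e^{-|t|^2/2}.
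$$
This function is real, smooth, even in $t$ and affine in $P$.

At any $t_0\ne0$, the derivatives of $\Phi$ with respect to $P$ have arbitrary Taylor polynomials of order two. Indeed, the functions $(t\cdot t_0)t_j$, $j=1,\dots,d$, are local coordinates near $t_0$. It suffices to vary $\tilde P$ by $|t|^2$ times a polynomial of degree at most two in these coordinates.

By the parametric Sard theorem, zero is a regular value of $\Phi(\cdot,P)$ for almost every $P$. Fix such a $P_0$ in the interior of $\mathcal P$. It is enough to treat almost all $P$ near $P_0$, and for these $P$ one kernel $K$ can be used.

\step{2}\emph{One chart.} Let $t_0=(s_0,\tau_0)\in\bR^{d-1}\times\bR$ be a zero of $\Phi(\cdot,P_0)$. Order the coordinates so that $\partial_d\Phi\ne0$ there. Near this point, the equation $\Phi((s,\tau),P)=y$ is equivalent to $\tau=F(s,y,P)$ with a smooth $F$.

We have $\partial_PF=-\partial_P\Phi/\partial_d\Phi$. Choose variations of $\Phi$ whose Taylor polynomial of order two is a quadratic form in $s-s_0$. They show that $P\mapsto\nabla_s^2F(s_0,0,P)$ is a submersion at $P_0$ onto the symmetric matrices. So $|\nabla_P\,\partial_e\partial_{e'}F|\ge2c$ at $(s_0,0,P_0)$ for all unit vectors $e,e'\in\bR^{d-1}$. Restrict $(s,y,P)$ to a product of small balls on which these gradients stay within $c$ of their values at the centre. Put
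$$
\Theta=F(s+v+v',y,P)-F(s+v,y,P)-F(s+v',y,P)+F(s,y,P).
$$
The ratio $\Theta/(|v||v'|)$ is an average of $\partial_e\partial_{e'}F$ over a parallelogram, with $e=v/|v|$ and $e'=v'/|v'|$. Its gradient in $P$ is therefore at least $c$ in norm, and its derivatives in $P$ are bounded.

Let $\mathsf a(s,y,P)$ be real, smooth and compactly supported in $(s,y)$ inside the chart. Let $\mu(\rd P)$ be a measure with a smooth nonnegative density, positive at $P_0$ and supported near it. For $x=(x',x_d)$ put
$$
I(x,y,P)=\int e^{i(x'\cdot s+x_dF(s,y,P))}\,\mathsf a(s,y,P)\,\rd s .
$$
Plancherel's identity gives $\int|I|^2\rd x'\le C$. Applied to $I^2$, it expresses $\int|I|^4\rd x'$ as a constant times the integral over $(s,v,v')$ of $e^{ix_d\Theta}$ multiplied by the four values of $\mathsf a$. We integrate by parts $d$ times in $P$. With $X=2+|x_d|$ this yields
$$
\iint|I|^4\,\rd x'\mu(\rd P)\le C\iint_{|v|,|v'|\le1}\big(1+X|v||v'|\big)^{-d}\,\rd v\,\rd v'\le CX^{1-d}\ln X .
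$$
We have $q\in(2,4]$ and $(q-2)/2=1/(d-1)$. H\"older's inequality between the exponents $2$ and $4$ gives, uniformly in $y$,
\begin{equation}\label{eq:Lq}
\iint|I|^q\,\rd x'\mu(\rd P)\le CX^{-1}\ln X .
\end{equation}

\step{3}\emph{The approximate inverse.} Let $\varphi_0$ be smooth, supported in $[-1,1]$ and equal to $1$ near zero. Put $h_j(y)=(1-\varphi_0(2^jy))/y$, and define the real function $M^{(j)}$ by
$$
\check M^{(j)}(t)=(1+\tilde P(0))\,\check K(t)\,h_j(\Phi(t,P)).
$$
The transform of $K-AM^{(j)}$ is bounded and supported in a set of measure $C2^{-j}$. So $\|K-AM^{(j)}\|_q\le C2^{-j/q'}\le C2^{-j/2}$.

Cover the zero set of $\Phi(\cdot,P_0)$ by finitely many charts, split $\check M^{(j)}$ by a partition of unity, and shrink the neighbourhood of $P_0$. The piece away from the zeros contributes $O(1)$ to $\|M^{(j)}\|_q$. Each remaining piece has the form
$$
M(x)=\int_{|y|\le1}h_j(y)I(x,y,P)\,\rd y,\qquad\text{where }\int_{|y|\le1}|h_j|\le Cj .
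$$
By the Hausdorff--Young inequality, $\|x_dM\|_q\le C\|\partial_d\check M\|_{q'}\le C4^j$, so the region $|x_d|>4^j$ contributes $O(1)$. On $|x_d|\le4^j$ we use Minkowski's inequality and \eqref{eq:Lq}. Altogether,
$$
\int\|M^{(j)}\|_q^q\,\mu(\rd P)\le Cj^{q+2}.
$$
It follows that $\sum_jj^{-q-4}\|M^{(j)}\|_q^q<\infty$ for $\mu$-almost every $P$. For such $P$ we have $\|M^{(j)}\|_q\le C_Pj^3$. Take $M_n=M^{(j)}$ with $j=\lceil\log_2n\rceil$. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:test}}

Two applications of the Cauchy--Schwarz inequality give
$$
2^{-k}\sum_iP_i(E_i)\le2^{-k}e^{k/32}\sum_i\sqrt{P_0(E_i)}\le\big(e^{1/32}/\sqrt2\big)^k\le3/4 .
$$
For the second assertion let $P_i$ be the law of $z_i+4\xi$, with $z_0=0$, and let $\delta=\min_{i\ne j}\|z_i-z_j\|$ over $i,j\ge1$. The sets $E_i=\{y:\|y-z_i\|<\delta/2\}$ are disjoint. So $\|\xi\|\ge\delta/8$ with probability at least $1/4$. \qed

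\subsection{Proof of Lemma \ref{lem:Omega}}

For the second assertion multiply the $u_i$ by $\sqrt{n'/n}$. For the first, let $k\in\{1,n\}$ and let $\varpi_1,\dots,\varpi_{8k}$ be translates of $\varpi$. Let $w_0$ be their average and $w=(w_0+Aw_0)/2$. For every sign vector $\sigma$ the function
$$
u_\sigma=\frac12\sqrt{\frac kn}\;\frac1{8k}\sum_j\sigma_j\varpi_j
$$
satisfies \eqref{eq:Omega}. By the Varshamov--Gilbert bound there are $2^k$ sign vectors at mutual Hamming distance at least $k$. If the translates are far enough apart, the corresponding functions $K\star u_\sigma$ are separated by $c\sqrt{k/n}\,k^{1/p-1}$ in $\bL_p$. The two values of $k$ give $cn^{-1/2}$ and $cn^{1/p-1}$. \qed

\subsection{Proof of Lemma \ref{lem:embed}}

Put $\varpi_R=R^{-d}\varpi(\cdot/R)$. Since all $r_j>1$, we can fix $R$ such that every $\varpi_{R'}$ with $R'\ge R$ satisfies the inequalities defining $\bF$ with $\vec L/2$ and $Q/2$. Set
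$$
f_0=\tfrac12\,\varpi_R\star w+\tfrac12\,\varpi_{R'},\qquad Lu=c_0\Big(\tK\star u-\varpi_{R'}\int u\Big).
$$
Choose $c_0\le1/4$ so small that $c_0|\tK|\le\varpi_R/4$ and that $c_0\tK$ satisfies the same inequalities with $\vec L/4$ and $Q/4$. Then $L$ is a contraction, $\int Lu=0$, and (i) holds.

Since $G$ charges some ball, $A\varpi_R\ge c\,\varpi_R$. Hence $Af_0\ge c\,|\tK|\star w$, with $c$ independent of $c_0$, $w$ and $R'$. Also $Af_0\ge A\varpi_{R'}/2$. For $z=Au$, the Cauchy--Schwarz inequality gives
$$
(\tK\star z)^2\le\big(|\tK|\star w\big)\big(|\tK|\star(z^2/w)\big),\qquad\Big(\int u\Big)^2=\Big(\int z\Big)^2\le\int z^2/w .
$$
So $\int(ALu)^2/Af_0\le Cc_0^2\int z^2/w$, and (ii) holds after decreasing $c_0$. Finally $K\star Lu-c_0K\star u=-c_0(\int u)\,K\star\varpi_{R'}$, and $\|K\star\varpi_{R'}\|_p\to0$ as $R'\to\infty$. This gives (iii). \qed

\begin{thebibliography}{99}\small

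\bibitem[Artstein et al.(2004)]{AMST} Artstein, S., Milman, V., Szarek, S. and Tomczak-Jaegermann, N. (2004). On convexified packing and entropy duality. \emph{Geom. Funct. Anal.} \textbf{14}, 1134--1141.

\bibitem[Belomestny and Goldenshluger(2021)]{BG} Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Ann. Statist.} \textbf{49}, 615--649.

\bibitem[Birg\'e(1983)]{Birge} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{65}, 181--237.

\bibitem[Devroye(1989)]{Dev} Devroye, L. (1989). Consistent deconvolution in density estimation. \emph{Canad. J. Statist.} \textbf{17}, 235--239.

\bibitem[Donoho and Liu(1991)]{DL} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} \textbf{19}, 633--667.

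\bibitem[Donoho et al.(1990)]{DLM} Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} \textbf{18}, 1416--1437.

\bibitem[Dwork et al.(2015)]{Dwork} Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. \emph{Proc. STOC}, 117--126.

\bibitem[Erd\H{o}s and Salmhofer(2007)]{ES} Erd\H{o}s, L. and Salmhofer, M. (2007). Decay of the Fourier transform of surfaces with vanishing curvature. \emph{Math. Z.} \textbf{257}, 261--294.

\bibitem[Goldenshluger and Kim(2021)]{GK} Goldenshluger, A. and Kim, T. (2021). Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. \emph{Electron. J. Stat.} \textbf{15}, 3394--3427.

\bibitem[Goldenshluger and Lepski(2014)]{GL14} Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\bR^d$. \emph{Probab. Theory Related Fields} \textbf{159}, 479--543.

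\bibitem[Hall and Meister(2007)]{HM} Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. \emph{Ann. Statist.} \textbf{35}, 1535--1558.

\bibitem[Hardt and Rothblum(2010)]{HR} Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. \emph{Proc. FOCS}, 61--70.

\bibitem[Hesse(1995)]{Hesse} Hesse, C. H. (1995). Deconvolving a density from partially contaminated observations. \emph{J. Multivariate Anal.} \textbf{55}, 246--260.

\bibitem[Juditsky and Nemirovski(2018)]{JN} Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery from indirect observations. \emph{Math. Stat. Learn.} \textbf{1}, 171--225.

\bibitem[Lepski and Willer(2017a)]{LW17} Lepski, O. V. and Willer, T. (2017a). Lower bounds in the convolution structure density model. \emph{Bernoulli} \textbf{23}, 884--926.

\bibitem[Lepski and Willer(2017b)]{LW2} Lepski, O. V. and Willer, T. (2017b). Estimation in the convolution structure density model. Part II: adaptation over the scale of anisotropic classes. arXiv:1704.04420.

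\bibitem[Lepski and Willer(2019)]{LW19} Lepski, O. V. and Willer, T. (2019). Oracle inequalities and adaptive estimation in the convolution structure density model. \emph{Ann. Statist.} \textbf{47}, 233--287.

\bibitem[McSherry and Talwar(2007)]{MT} McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{Proc. FOCS}, 94--103.

\bibitem[Pisier(1981)]{Pis81} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp. V, \'Ecole Polytechnique.

\bibitem[Pisier(2012)]{Pis12} Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} \textbf{49}, 237--323.

\bibitem[Yuan and Chen(2002)]{YC} Yuan, M. and Chen, J. (2002). Deconvolving multidimensional density from partially contaminated observations. \emph{J. Statist. Plann. Inference} \textbf{104}, 147--160.

\end{thebibliography}
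\end{document}
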